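\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\title{\LARGE \bf Single module identifiability in linear dynamic networks\\ with shared parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conditions of Weerts, Van den Hof and Dankers for identifiability of a single module require that no two modules have a parameter in common. We lift this requirement, for networks with all nodes measured and modules of unrestricted order. Their rank condition is extended to arbitrary linear sharing of parameters. The main result concerns networks made of copies of a template. If the sharing is nested, and the copies containing the module of interest do not feed back into their common part, then generic identifiability is equivalent to a rank condition on an explicit network without shared parameters. If fixed modules only serve to attach external signals, this is a necessary and sufficient condition on disjoint paths. It is checked by two maximum flows in a graph whose size does not depend on the number of copies. Networks observed in any given number of switching modes are a special case.
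\end{abstract}

\section{Introduction}
Large interconnected systems are often assembled from repeated parts. A plant may contain many units of one design, or a single network may be operated in several modes that differ in only a few modules. In both situations the same transfer function occurs at several places in the model. Before such a transfer function is estimated, one needs to know whether the data determine it.

Network identifiability was introduced in \cite{WVD18a}, following \cite{GW08}. For a single module, with all nodes measured, Weerts, Van den Hof and Dankers \cite{WVD18} obtained a necessary and sufficient rank condition, and a generic version in terms of disjoint paths. The dual situation with all nodes excited is treated in \cite{HGB19}. Later work covers subnetworks and fixed modules \cite{SCV22}, identifiability for all nonzero module values \cite{WTC20}, and partial excitation and measurement \cite{SCV23,LH21,HMA26,H26}. The path-based conditions in this line of work assume that the unknown modules are parametrized independently.

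The closest results with shared modules concern switching. It is classical that switching between sufficiently many controllers makes a closed loop identifiable \cite{SLG76}. Dreef, Donkers and Van den Hof \cite{DDV21} carried this idea to networks. They gave algebraic and path-based conditions for the non-switching part of a network whose switching modules are not parametrized; see also \cite{SXC}. Dependent parameters and switched ensembles have also been studied for structural controllability \cite{LM17,YLDSC25}.

This paper extends the single module result of \cite{WVD18} in two steps, keeping full measurement and unrestricted module orders. The first step, which is elementary, is a rank condition for arbitrary linear sharing. The second step is the main contribution. For replicated networks with nested sharing, in which the copies containing the module of interest do not feed back into their common part, the sharing can be eliminated exactly by rewiring the graph. Under a restriction on the fixed modules this gives a necessary and sufficient path-based condition for generic identifiability. In the case of switching it is exact for every number of modes, and the switching modules may be unknown and may include the module of interest. To our knowledge no such condition was available.

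Section \ref{sec:pre} gives the setup and recalls the result of \cite{WVD18}. The rank condition follows in Section \ref{sec:rank} and the path-based condition in Section \ref{sec:path}. Section \ref{sec:disc} shows that neither of the two structural assumptions can be dropped. The proofs are in the appendix.

\section{Preliminaries}\label{sec:pre}
\subsection{Network setup}
As in \cite{WVD18}, the measured node signals $w$ satisfy
\begin{equation}
w=G(q)w+U(q)x,
\end{equation}
where $q^{-1}$ is the delay operator and $x$ collects the \emph{external signals}, that is, the excitations and the white noise sources. The matrices $G$ and $U$ are proper and rational, $G$ has zero diagonal, and $I-G$ is invertible. We write
\[
\Gamma=\begin{bmatrix}G&U\end{bmatrix},\quad T=(I-G)^{-1}U,\quad X=\begin{bmatrix}T\\ I\end{bmatrix},
\]
so that $T=\Gamma X$. All entries of $\Gamma$ are called \emph{modules}. We put $\F=\R(z)$ and $[n]=\{1,\dots,n\}$, with $[0]=\emptyset$.

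\begin{definition}[model set with linear sharing]\label{def:set}
Such a model set is given by
\begin{equation}
\Gamma(\theta)=\Gamma_0+\sum_{a=1}^N\theta_aB_a,\qquad\theta\in\Theta,
\end{equation}
where $\Gamma_0$ and the $B_a$ are given matrices over $\F$, the \emph{parameters} $\theta_a$ are proper rational transfer functions, and every $\theta\in\Theta$ defines a network as above. The parameters with index in a set $\A\subseteq[N]$ are \emph{unknown}. The values of the others are \emph{known} to the user. \hfill$\Box$
\end{definition}

\begin{assumption}[unrestricted orders]\label{as:open}
The set $\Theta$ is not empty. If $\theta\in\Theta$ and $\delta$ is a vector of polynomials in $z^{-1}$ without constant terms, then $\theta+\epsilon\delta\in\Theta$ for all sufficiently small real $\epsilon$. \hfill$\Box$
\end{assumption}

This replaces the requirement in \cite{WVD18} that a parametrized entry covers all proper transfer functions. For stable proper $B_a$ it is compatible with the usual constraints on stability, feedthrough and monic noise filters, since small stable and strictly proper perturbations preserve these.

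\subsection{Identifiability}
Following \cite{WVD18}, identifiability is defined from $T$. This matrix is determined by the second-order properties of the data when, for instance, $G$ is strictly proper and the noise model is in canonical form \cite{WVD18a}.

\begin{definition}
Module $\Gamma_{ji}$ is \emph{identifiable at} $\theta\in\Theta$ if
\[
T(\theta')=T(\theta)\ \Rightarrow\ \Gamma_{ji}(\theta')=\Gamma_{ji}(\theta)
\]
for all $\theta'\in\Theta$ that have the same known parameters as $\theta$. It is \emph{globally identifiable} if this holds at every $\theta\in\Theta$, and \emph{generically identifiable} if it holds at generic $\theta$. \hfill$\Box$
\end{definition}

A property holds at \emph{generic} $\theta$ if there is a nonzero polynomial $p$ in $N$ variables over $\F$ such that it holds whenever $\theta\in\Theta$ and $p(\theta)\ne0$. For every $\theta$, the vectors $c\in\R^N$ with $p(\theta+z^{-1}c)=0$ form a set of measure zero. Taking $c$ outside this set and scaling it down shows, by Assumption \ref{as:open}, that $p$ does not vanish on all of $\Theta$. Hence a property and its negation cannot both be generic. The \emph{generic rank} of a matrix is its rank when the parameters are regarded as indeterminates over $\F$. It equals the rank at generic $\theta$.

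Let $\check T_j$ be the submatrix of $T$ whose rows are the nodes with an unknown module into $w_j$, and whose columns are the external signals without an unknown module into $w_j$.

\begin{theorem}[Theorem 2 of \cite{WVD18}]\label{thm:old}
Suppose that the unknown modules have unrestricted orders and no common parameters. An unknown module $G_{ji}$ is identifiable at $\theta$ if and only if deleting the row of $w_i$ lowers the rank of $\check T_j(\theta)$. \hfill$\Box$
\end{theorem}

Paths in a network are \emph{disjoint} if they have no signal in common, and a single signal counts as a path. The generic form of Theorem \ref{thm:old} rests on the following fact.

\begin{proposition}[\cite{W91,HGB19}; see also Lemma 3 of \cite{SCV23}]\label{prop:link}
Let all nonzero modules of a network be independent indeterminates. The rank of the transfer from a set of external signals to a set of nodes equals the maximum number of disjoint paths from the first set to the second. \hfill$\Box$
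\end{proposition}

\section{Extension to shared parameters}\label{sec:rank}
Once parameters are shared, the path-based condition of \cite{WVD18} is neither necessary nor sufficient, as two small examples show.

\begin{example}\label{ex:help}
A node $w_1=r$ drives $m$ units, described for $l\in[m]$ by
\[
w_2[l]=A_lw_1,\qquad w_3[l]=Bw_1+Cw_2[l],
\]
with $A_l$, $B$ and $C$ unknown. Each node $w_3[l]$ has two unknown modules and there is one external signal, so the path-based condition fails. However, $T$ contains both $A_l$ and $B+CA_l$. These determine $B$ and $C$ as soon as $A_1\ne A_2$. \hfill$\Box$
\end{example}

\begin{example}\label{ex:harm}
Let $w_3=G_{31}w_1+G_{32}w_2$, where
\[
w_1=A\,(r[1]+r[2]),\qquad w_2=B\,(r[1]+r[2]).
\]
There are two disjoint paths from the excitations to $\{w_1,w_2\}$. Nevertheless $T$ determines only $A$, $B$ and $G_{31}A+G_{32}B$, so $G_{31}$ is not generically identifiable. \hfill$\Box$
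\end{example}

A rank condition has to combine all equations in which a parameter occurs. Let $\Phi(\theta)$ be the matrix with one row for each $a\in\A$, listing the entries of $B_aX(\theta)$. Let $c_{ji}$ be the column with entries $(B_a)_{ji}$, $a\in\A$.

\begin{theorem}\label{thm:rank}
Consider a model set with linear sharing that satisfies Assumption \ref{as:open}.
\begin{enumerate}
\item Module $\Gamma_{ji}$ is identifiable at $\theta$ if and only if
\begin{equation}\label{eq:rank}
\rank\begin{bmatrix}\Phi(\theta)&c_{ji}\end{bmatrix}=\rank\Phi(\theta).
\end{equation}
It is globally identifiable if and only if (\ref{eq:rank}) holds for all $\theta\in\Theta$.
\item If $\Gamma_{ji}=\theta_a$ with $a\in\A$, then (\ref{eq:rank}) holds if and only if deleting row $a$ lowers the rank of $\Phi(\theta)$. \hfill$\Box$
\end{enumerate}
\end{theorem}

Without sharing, $\Phi$ is block diagonal with one block per node. The block of $w_j$ consists of the rows of $X$ for the inputs of its unknown modules. External inputs give unit rows, and eliminating these leaves $\check T_j$. Thus Theorem \ref{thm:old} is a special case.

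\begin{example}[Example \ref{ex:help} continued]
Apart from zero columns, the rows of $\Phi$ for $B$ and $C$ form the diagonal block
\[
\begin{bmatrix}1&\cdots&1\\ A_1&\cdots&A_m\end{bmatrix}.
\]
So $C$ is identifiable exactly at those models in which the $A_l$ are not all equal. \hfill$\Box$
\end{example}

\section{Path-based identifiability conditions}\label{sec:path}
Proposition \ref{prop:link} does not give the generic rank of $\Phi$, because $\Phi$ is not a submatrix of $T$ and because the modules are not independent. In this section both obstacles are removed for networks that are generated by replication.

\subsection{Replicated networks}
The description below resembles the plate notation of graphical models \cite{B94} and the graph templates of \cite{BGHO23}. There are $h\ge0$ \emph{factors}, such as plant, unit or operating mode, and factor $f$ takes $n_f\ge1$ values. For $\tau\subseteq[h]$ let $I_\tau=\prod_{f\in\tau}[n_f]$ be the set of \emph{addresses} of \emph{type} $\tau$; the set $I_\emptyset$ has one element. Addresses $k$ and $l$, possibly of different types, are \emph{compatible}, written $k\sim l$, if they agree on their common factors. In that case $k\vee l$ is the address that combines them.

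\begin{definition}[replicated model set]
A \emph{template} is a directed graph without self-loops or parallel edges. Its vertices are internal or external, and external vertices have no incoming edges. Each vertex $v$ has a type $\tau_v\subseteq[h]$. An edge $uv$, from $u$ to $v$, is either
\begin{itemize}
\item \emph{fixed}, with a given transfer function $\kappa_{uv}\ne0$ and $D_{uv}=\emptyset$, or
\item \emph{free}, with a set $D_{uv}\subseteq\tau_u\cup\tau_v$ and its own parameters $\theta_{uv,\lambda}$, $\lambda\in I_{D_{uv}}$, which are all known or all unknown.
\end{itemize}
The replicated model set has the signals $v[k]$, $k\in I_{\tau_v}$. For each edge $uv$ and $k\sim l$ it has a module from $u[k]$ to $v[l]$. This module equals $\kappa_{uv}$ if the edge is fixed. Otherwise it equals $\theta_{uv,\lambda}$, where $\lambda$ is the restriction of $k\vee l$ to $D_{uv}$. \hfill$\Box$
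\end{definition}

So $D_{uv}$ lists the factors on which a module depends, and the module is shared across all other factors. This is a model set in the sense of Definition \ref{def:set}. From now on $ij$ is an unknown free edge that carries the module of interest, and $m_{ij}=|I_{D_{ij}}|$ is its number of parameters.

\begin{assumption}\label{as:str}
The template has two properties.
\begin{itemize}
\item[a.] (No feedback into the common part.) Every edge $uv$ satisfies $\tau_u\cap\tau_j\subseteq\tau_v$.
\item[b.] (Nested sharing.) For every free edge $uv$ there is a $t\ge0$ with $D_{uv}=(\tau_u\cup\tau_v\cup\tau_j)\cap[t]$. \hfill$\Box$
\end{itemize}
\end{assumption}

Loops in the template are allowed. The assumption holds in each of the following situations.
\begin{itemize}
\item $h=0$. This is the setting of \cite{WVD18}.
\item One network is observed in $n_1$ modes, and each module is either common to all modes or switches with the mode. Here $h=1$ and all types are $\{1\}$.
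\item All types are $[h]$ and each $D_{uv}$ is some $[t]$. An example is a fleet of plants, each run in $n_2$ modes, with modules that belong to the fleet, to a plant, or to one mode of a plant.
\item Units of type $\{1\}$ are connected to a hub network of type $\emptyset$. Either $j$ lies in the hub, or no edge leads from the units to the hub.
\end{itemize}

\subsection{Main result}
We now construct a network without shared parameters that contains the answer. For an address $k$, let $\bar k\in I_{[h]}$ be obtained by giving all missing factors the value $1$.

\begin{definition}[untied network]
Put $\tau'_v=\tau_v\cup\tau_j$. The network $\N_j$ has the signals $v[k]$, $k\in I_{\tau'_v}$, which are external when $v$ is. For each template edge $uv$ it has a module from $u[k]$ to $v[l]$ whenever
\begin{equation}\label{eq:wire}
\bar k_f=\bar l_f\quad\text{for all } f\notin D_{uv}.
\end{equation}
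For a free edge, each of these modules is a separate indeterminate. For a fixed edge, each equals $\kappa_{uv}\prod_{f\in\tau'_u\setminus\tau'_v}n_f$. For every unknown edge $uj$ let
\[
\Y_u=\{u[k]:\ \bar k_f=1\text{ for all } f\notin D_{uj}\},
\]
and let $\Y$ be the union of these sets. \hfill$\Box$
\end{definition}

In words, a path in $\N_j$ may change the value of a factor exactly when it passes a module that depends on that factor. For a set $\Z$ of signals of $\N_j$, let $\rho(\Z)$ be the generic rank of the transfer from all external signals to $\Z$; the proof shows that this transfer exists. Let $b(\Z)$ be the maximum number of disjoint paths in $\N_j$ from the external signals to $\Z$.

Fixed modules with special values can cancel each other, so a path-based condition needs a restriction on them even without sharing \cite{SCV22}. We use the following one.

\begin{assumption}\label{as:fix}
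Every fixed edge starts at an external vertex, and no two fixed edges start at the same vertex. \hfill$\Box$
\end{assumption}

This allows external signals that enter with gain one. Known modules elsewhere, such as controllers, are allowed as known free edges, so that their values are taken to be generic.

\begin{theorem}\label{thm:main}
Consider a replicated model set that satisfies Assumptions \ref{as:open} and \ref{as:str}, and any module on the unknown edge $ij$.
\begin{enumerate}
\item For arbitrary fixed edges, the module is generically identifiable if and only if
\begin{equation}\label{eq:rho}
\rho(\Y)=\rho(\Y\setminus\Y_i)+m_{ij}.
\end{equation}
\item Under Assumption \ref{as:fix}, it is generically identifiable if and only if
\begin{equation}\label{eq:path}
b(\Y)=b(\Y\setminus\Y_i)+m_{ij}.
\end{equation}
\end{enumerate}
In either case, if the condition fails then the module is not identifiable at generic $\theta$. \hfill$\Box$
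\end{theorem}

For $h=0$ the untied network is the network itself, and (\ref{eq:path}) is the single module path-based condition of \cite{WVD18}. In general the number of signals of $\N_j$ is at most the square of that of the given network, so (\ref{eq:path}) can be checked in polynomial time. The ranks in (\ref{eq:rho}) reduce to ranks of matrices in which each indeterminate occurs once. These can be computed deterministically with polynomially many operations in $\F$ \cite{M00}.

A change of basis shows that untying cannot lower the rank. The substance of the theorem is that it cannot raise the rank either, although $\N_j$ may have many more parameters than the model set.

\begin{example}[Examples \ref{ex:help} and \ref{ex:harm} continued]
In Example \ref{ex:help} we have $\Y=\{w_1[1],w_2[1]\}$. For $m\ge2$ the paths
\[
r[1]\to w_1[1],\qquad r[2]\to w_1[2]\to w_2[1]
\]
are disjoint, so $B$ and $C$ are generically identifiable. The second path changes its address at the module that depends on the unit. In Example \ref{ex:harm} the signal $r[2]$ has no outgoing module in $\N_j$. Hence $b(\{w_1,w_2\})=b(\{w_2\})=1$, and (\ref{eq:path}) fails for $G_{31}$. \hfill$\Box$
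\end{example}

\begin{example}
Take $n_1$ plants with $n_2$ modes each. One excitation drives $s$ nodes through modules that depend on plant and mode. Each of these nodes drives $d$ further nodes through modules that depend on the plant only. The $d$ nodes drive $j$ through unknown modules that are common to the fleet. There are $n_1n_2$ external signals in $\N_j$, and only $n_1s$ copies of the first group of nodes have a path to $\Y$. One finds $b(\Y)=\min(n_1n_2,n_1s,d)$, and the same with $d-1$ for $b(\Y\setminus\Y_i)$. A module into $j$ is therefore generically identifiable if and only if $d\le n_1\min(n_2,s)$. \hfill$\Box$
\end{example}

\subsection{A test on the template}
The untied network need not be built. Define the \emph{flow graph} with the vertices $(v,\sigma)$, $\sigma\subseteq\tau'_v$, of capacity $\prod_{f\in\sigma}(n_f-1)$. For each template edge $uv$ it has an arc of unlimited capacity from $(u,\sigma)$ to $(v,\sigma')$ whenever $\sigma\setminus D_{uv}=\sigma'\setminus D_{uv}$. The sources are the $(v,\sigma)$ with $v$ external. The \emph{sinks of} an unknown edge $uj$ are the $(u,\sigma)$ with $\sigma\subseteq D_{uj}$.

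\begin{proposition}\label{prop:flow}
The number $b(\Y)$ is the maximum flow from the sources to the sinks of all unknown edges into $j$. The number $b(\Y\setminus\Y_i)$ is the maximum flow when the sinks of $ij$ are treated as ordinary vertices. \hfill$\Box$
\end{proposition}

The flow graph has at most $2^h$ vertices per template vertex, and the numbers $n_f$ enter only through the capacities.

Consider in particular a network whose transfer matrix $T$ is available in each of $m$ modes. Every free edge is \emph{common} ($D_{uv}=\emptyset$) or \emph{switching} ($D_{uv}=\{1\}$). The flow graph consists of two layers, each a copy of the network, with vertices $v^0$ of capacity $1$ and $v^1$ of capacity $m-1$. A switching edge $uv$ also gives the arcs $u^0\to v^1$ and $u^1\to v^0$. An unknown edge $uj$ has the sink $u^0$, and also $u^1$ if it is switching.

\begin{corollary}\label{cor:sw}
Consider a network with $m$ modes under Assumptions \ref{as:open} and \ref{as:fix}.
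\begin{enumerate}
\item A module on the unknown edge $ij$ is generically identifiable if and only if the sinks of $ij$ raise the maximum flow in the two-layer graph by $1$ when $ij$ is common, and by $m$ when $ij$ is switching.
\item If $j$ has $d$ common unknown incoming edges, then the outcome is the same for all $m\ge\max(d,1)$. This bound cannot be lowered. \hfill$\Box$
\end{enumerate}
\end{corollary}

\begin{example}
Take a closed loop with $n_u$ plant inputs $u$, $n_y$ outputs $y$, $n_y$ noise sources $e$ and no excitation. The plant and the noise filter are full, unknown and common. The controller is full, known and switching. For any output $j$ the sinks are all $e^0$ and all $u^0$. The $e^0$ are their own sources, and the $u^0$ are reached along $e^1\to y^1\to u^0$. The maximum flow is $n_y+\min(n_u,(m-1)n_y)$. So a plant module is generically identifiable if and only if $m\ge1+n_u/n_y$, which is the classical number of controllers \cite{SLG76}. \hfill$\Box$
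\end{example}

\section{Discussion on the assumptions}\label{sec:disc}
Theorem \ref{thm:rank} holds for all linear sharing, whereas Theorem \ref{thm:main} needs Assumption \ref{as:str}. Each of the next two examples violates just one part of that assumption. All their edges are free and unknown.

\begin{example}[feedback into the common part]
Take $m$ units $l\in[m]$ and hub nodes $y_1,\dots,y_d$, with
\begin{align*}
u_s[l]&=\alpha_sr[l]+\beta_sy_s, & v_s[l]&=A_{s,l}u_s[l],\\
y_s&=\gamma_s\textstyle\sum_lv_s[l], & j[l]&=\textstyle\sum_sC_sv_s[l].
\end{align*}
The row of $\Phi$ for $C_s$ lists the transfers from $r[k]$ to $v_s[l]$. Omit the index $s$ and put $c=\beta\gamma$. After multiplication by $(1-c\sum_lA_l)/\alpha$ these transfers are
\[
cA_kA_l\quad(k\ne l),\qquad A_l-cA_l\textstyle\sum_{l'\ne l}A_{l'}\quad(k=l).
\]
These polynomials span a space of dimension $m(m+1)/2$. Different rows use disjoint indeterminates, so the $d$ rows have generic rank $\min(d,m(m+1)/2)$. For $m=2$ and $d=3$ all $C_s$ are generically identifiable, although both path counts in (\ref{eq:path}) equal $2$.

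For $d=6$ and $m=1,2,3$ the ranks are $1,3,6$. A maximum flow in a fixed graph with capacities affine in $m$ is concave in $m$, being a minimum over cuts. So no other flow graph of this kind gives the rank either. \hfill$\Box$
\end{example}

\begin{example}[crossed sharing]
Let all types be $\{1,2\}$, with $n_1=n_2=n\ge2$, and let
\begin{gather*}
u[k,l]=A_l\,r[k,l],\qquad v[k,l]=B_k\,r[k,l],\\
j[k,l]=C_k\,u[k,l]+E_l\,v[k,l].
\end{gather*}
Adding $\delta B_k$ to every $C_k$ and $-\delta A_l$ to every $E_l$ leaves $T$ unchanged, so these modules are not generically identifiable. Yet the $2n$ paths $r[k,k]\to u[k,1]$ and $r[l+1,l]\to v[1,l]$, with indices modulo $n$, are disjoint in $\N_j$. Hence (\ref{eq:path}) holds. \hfill$\Box$
\end{example}

For arbitrary linear sharing there is also a computational obstacle. Let $S(\theta)$ be a square matrix of linear forms, and let the nodes $w=S(\theta)r$ drive one further node through independent unknown modules. By Theorem \ref{thm:rank}, all these modules are generically identifiable if and only if $\det S$ is not the zero polynomial. A deterministic polynomial-time test for all linear sharing would thus solve symbolic determinant identity testing, a long-standing derandomization problem \cite{KI04}.

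\section{Conclusions}
For fully measured networks with unrestricted module orders, the rank condition for a single module has been extended to linearly shared parameters. For replicated networks that satisfy Assumption \ref{as:str}, generic identifiability has been reduced to a rank condition on a network without sharing. Under Assumption \ref{as:fix} it is decided by two maximum flows on a graph derived from the template. Partial measurement, and nested groups of unequal sizes, are not covered by the path-based result.

\appendix
\subsection{Proof of Theorem \ref{thm:rank}}
Let $\theta'\in\Theta$ have the same known parameters as $\theta$, and let $\delta$ be the row vector with entries $\theta'_a-\theta_a$, $a\in\A$. Since $I-G(\theta')$ is invertible, $T(\theta')=T(\theta)$ holds if and only if $T(\theta)=\Gamma(\theta')X(\theta)$. Subtracting $T(\theta)=\Gamma(\theta)X(\theta)$ turns this into $\delta\Phi(\theta)=0$. The module changes by $\delta c_{ji}$.

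\textbf{Sufficiency:} By (\ref{eq:rank}), $c_{ji}$ is in the column space of $\Phi(\theta)$. So $\delta\Phi(\theta)=0$ implies $\delta c_{ji}=0$.

\textbf{Necessity:} If (\ref{eq:rank}) fails, there is a row $\delta$ over $\F$ with $\delta\Phi(\theta)=0$ and $\delta c_{ji}\ne0$. After multiplication by a common denominator and a power of $z^{-1}$, its entries are polynomials in $z^{-1}$ without constant terms. By Assumption \ref{as:open}, adding $\epsilon\delta$ to the unknown parameters gives a point of $\Theta$ for small $\epsilon\ne0$. This point has the same $T$ and a different $\Gamma_{ji}$.

The global statement follows by letting $\theta$ vary. In part 2, $c_{ji}$ is the unit vector of row $a$. Both conditions then say that every left null vector of $\Phi(\theta)$ vanishes at $a$. \hfill$\Box$

\subsection{The rank of a replicated matrix}
The first lemma is known \cite{AC81,L89,M00}. Its short proof is included for completeness.

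\begin{lemma}\label{lem:one}
Let $A$ be a matrix over a field $\K$. For $a$ in a finite set $\E$, let $\xi_a$ be a column and $\eta_a$ a row over $\K$, and let the $x_a$ be indeterminates. For $J\subseteq\E$, let $\xi_J$ and $\eta_J$ collect the vectors with $a\in J$, and put
\[
\varphi(J)=\rank\begin{bmatrix}A&\xi_J\\ \eta_{\E\setminus J}&0\end{bmatrix}.
\]
Then $\rank(A+\sum_ax_a\xi_a\eta_a)=\min_J\varphi(J)$, and the union of all minimizers of $\varphi$ is a minimizer. \hfill$\Box$
\end{lemma}

\textbf{Proof:} For a single term, $\rank(A+x\xi\eta)$ is at most the rank of $A$ with the column $\xi$ appended, and at most the rank of $A$ with the row $\eta$ appended. If one of these bounds equals $\rank A$, substituting $x=0$ shows that it is attained. Otherwise $\xi$ is outside the column space of $A$, so $(A+x\xi\eta)y=0$ holds exactly when $Ay=0$ and $\eta y=0$. The second bound is then attained. Applying this to the indeterminates one after another, with the remaining vectors padded by zeros, gives the formula.

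Next, $\varphi(J)+|J|$ is the dimension of the space spanned by the columns of $\left[\begin{smallmatrix}A\\ \eta_\E\end{smallmatrix}\right]$ and, for each $a\in J$, by $\left[\begin{smallmatrix}\xi_a\\0\end{smallmatrix}\right]$ and the unit vector in the position of the row $\eta_a$. Hence
\[
\varphi(J\cup J')+\varphi(J\cap J')\le\varphi(J)+\varphi(J'),
\]
and the union of two minimizers is a minimizer. \hfill$\Box$

For types $\alpha,\beta$, let $E_{\alpha\beta}$ be the $I_\alpha\times I_\beta$ matrix with ones at the compatible pairs and zeros elsewhere. In particular $E_{\alpha\alpha}=I$. A \emph{replicated matrix} is a block matrix in which every block row and block column has a type and is indexed by the addresses of that type. A block with row type $\alpha$ and column type $\beta$ must be of one of two kinds.
\begin{itemize}
\item A \emph{fixed} block is $\kappa E_{\alpha\beta}$ with $\kappa\in\F$, possibly zero. It has $D=\emptyset$.
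\item A \emph{free} block has a set $D=(\alpha\cup\beta)\cap[t]$, for some $t$, and its own indeterminates $x_\lambda$, $\lambda\in I_D$. Its entry at a compatible pair $(l,k)$ is $x_\lambda$, with $\lambda$ the restriction of $k\vee l$ to $D$. Its other entries are zero.
\end{itemize}
The \emph{untied} version $M^\sharp$ of a replicated matrix $M$ has blocks of the same sizes, supported on the pairs $(l,k)$ with $\bar k_f=\bar l_f$ for all $f\notin D$. These positions hold $\kappa\prod_{f\in\beta\setminus\alpha}n_f$ in a fixed block, and distinct new indeterminates in a free block.

\begin{lemma}\label{lem:untie}
Every replicated matrix $M$ satisfies $\rank M=\rank M^\sharp$. \hfill$\Box$
\end{lemma}

\textbf{Proof of $\rank M\le\rank M^\sharp$:}
Let $P_f$ be an invertible real $n_f\times n_f$ matrix whose first column is the all-ones vector $\one$ and whose other columns have sum zero. With $\mathbf e$ the first unit vector, we have $P_f^{-1}\one=\mathbf e$ and $\one^TP_f=n_f\mathbf e^T$. Put $P_\alpha=\bigotimes_{f\in\alpha}P_f$, and replace every block $Z$ by $P_\alpha^{-1}ZP_\beta$. This preserves the rank of $M$.

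The block $Z$ is a Kronecker product of a matrix that involves only the factors in $D$ (the scalar $\kappa$ for a fixed block) and one matrix for each $f\notin D$. The latter is $I$, $\one$, $\one^T$ or the scalar $1$, according as $f$ lies in $\alpha\cap\beta$, in $\alpha\setminus\beta$, in $\beta\setminus\alpha$, or outside $\alpha\cup\beta$. The change of basis turns these into
\begin{equation}\label{eq:four}
I,\qquad \mathbf e,\qquad n_f\mathbf e^T,\qquad 1 .
\end{equation}
So the fixed blocks become those of $M^\sharp$, and the free blocks vanish outside the supports prescribed in $M^\sharp$. The new matrix therefore arises from $M^\sharp$ by a substitution for its indeterminates, which cannot raise the rank.

\textbf{Proof of equality:} We use induction on $h$. For $h=0$ the two matrices are the same up to the names of the indeterminates. Let $h\ge1$.

\emph{Case 1: no free block has $h\in D$.} Apply the change of basis to factor $h$ only. Each block becomes the Kronecker product of one of the matrices (\ref{eq:four}), with $f=h$, and a block $Z'$ of the same kind and with the same $D$, for the types $\alpha\setminus\{h\}$ and $\beta\setminus\{h\}$. Sort the rows and columns by the value $\bar k_h$ of their addresses. The matrix becomes the direct sum of a matrix $M_1$, for the value $1$, and $n_h-1$ copies of a matrix $M_2$. Here $M_1$ consists of all blocks $Z'$, multiplied by $n_h$ when $h\in\beta\setminus\alpha$, and $M_2$ consists of the $Z'$ with $h\in\alpha\cap\beta$. In a free block the multiplier $n_h$ can be absorbed in the indeterminates. So $M_1$ and $M_2$ are replicated matrices with $h-1$ factors, and
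\[
\rank M=\rank M_1+(n_h-1)\rank M_2 .
\]
All nonzero entries of $M^\sharp$ have $\bar k_h=\bar l_h$. The same sorting therefore splits $M^\sharp$ into $M_1^\sharp$ and $n_h-1$ copies of $M_2^\sharp$ with renamed indeterminates. The induction hypothesis gives $\rank M=\rank M^\sharp$.

\emph{Case 2: the set $\B$ of free blocks with $h\in D$ is not empty.} A block $Z\in\B$ has $D=\alpha\cup\beta$, so each of its indeterminates occurs in exactly one entry. Thus
\[
M=A+\sum_{a\in\E}x_a\xi_a\eta_a ,
\]
where $A$ is $M$ with the blocks in $\B$ set to zero, $\E$ consists of the pairs $(Z,\lambda)$ with $Z\in\B$ and $\lambda\in I_{\alpha\cup\beta}$, and $\xi_a,\eta_a$ are unit vectors. Apply Lemma \ref{lem:one} over the field generated by $\F$ and the indeterminates of $A$. Let $J^*$ be the union of all minimizers of $\varphi$.

The group $\mathbb Z_{n_1}\times\dots\times\mathbb Z_{n_h}$ acts on the addresses of every type by cyclic shifts. A shift permutes the rows and columns of $A$, and the result is $A$ with its indeterminates permuted. It carries the unit vectors of $(Z,\lambda)$ to those of $Z$ and the shifted $\lambda$. Hence $\varphi$ is invariant under shifts, and so is $J^*$. The action on each $I_{\alpha\cup\beta}$ is transitive. Consequently, for each $Z\in\B$, the set $J^*$ contains either all pairs $(Z,\lambda)$ or none.

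In the first case $Z$ contributes to $\xi_{J^*}$ all unit columns of its block row. In the second case it contributes to $\eta_{\E\setminus J^*}$ all unit rows of its block column. After deleting repetitions within each contribution we obtain
\[
\rank M=\rank\widehat M,\qquad \widehat M=\begin{bmatrix}A&S_1\\ S_2&0\end{bmatrix}.
\]
Here $S_1$ has one block column for each $Z$ of the first sort, with an identity block in the block row of $Z$ and zeros elsewhere. Likewise $S_2$ has one block row for each $Z$ of the second sort, with an identity block in the block column of $Z$.

So $\widehat M$ is a replicated matrix to which Case 1 applies. Untying leaves identity blocks unchanged, and hence
\[
\rank M=\rank\begin{bmatrix}A^\sharp&S_1\\ S_2&0\end{bmatrix}.
\]
Every block of $\B$ lies in a block row selected by $S_1$ or in a block column selected by $S_2$. There are therefore matrices $Q_1,Q_2$ with
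\[
M^\sharp=A^\sharp+S_1Q_1+Q_2S_2=
\begin{bmatrix}I&Q_2\end{bmatrix}\!
\begin{bmatrix}A^\sharp&S_1\\ S_2&0\end{bmatrix}\!
\begin{bmatrix}I\\ Q_1\end{bmatrix}.
\]
This gives $\rank M^\sharp\le\rank M$ and completes the induction. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:main}}
All parameters are treated as indeterminates. A parameter on an edge into $v$ affects only the rows $v[l]$ of $\Gamma$. So $\Phi$ is block diagonal with one block per internal template vertex, and only the block $\Phi_j$ matters. Its rows are the pairs $(uj,\lambda)$ with $uj$ unknown and $\lambda\in I_{D_{uj}}$. Its columns are the pairs $(l,y)$ with $l\in I_{\tau_j}$ and $y$ an external signal. The corresponding entry is
\begin{equation}\label{eq:entry}
\sum_kX_{u[k],\,y},
\end{equation}
summed over those $k\sim l$ for which $k\vee l$ restricts to $\lambda$.

\textbf{Step 1: $\Phi_j$ is a transfer matrix.}
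Let $\Gamma'=[G'\ \ U']$ be the replicated network with the types $\tau'_v$ in place of $\tau_v$, and with the same edges and parameters. It is a disjoint union of subnetworks indexed by $l\in I_{\tau_j}$, where subnetwork $l$ holds the signals whose addresses restrict to $l$.

In the original network, consider the set $V_l=\{v[k]:k\sim l\}$. Suppose there is a module from $u[k']$ to $v[k]\in V_l$. By Assumption \ref{as:str}a, every $f\in\tau_u\cap\tau_j$ lies in $\tau_v$, so $k'_f=k_f=l_f$. Hence $u[k']\in V_l$, and no module enters $V_l$ from outside. It follows that the principal submatrix of $I-G$ on the nodes of $V_l$ is invertible. Moreover, the transfers to signals in $V_l$ can be computed within $V_l$, and they vanish for external signals outside $V_l$.

The map $v[k]\mapsto v[k\vee l]$ is a bijection from $V_l$ to subnetwork $l$ of $\Gamma'$. It preserves compatibility and the values of the modules. So $I-G'$ is invertible, and the matrix $X'$ of this network is the direct sum of the restrictions of $X$ to the sets $V_l$.

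Let $C$ have one block row of type $D_{uj}$ for each unknown edge $uj$, with the block $E_{D_{uj}\tau'_u}$ in the block column of $u$ and zeros elsewhere. For $y=v[k']\in V_l$, the sum (\ref{eq:entry}) is the entry of $CX'$ in row $(uj,\lambda)$ and column $v[k'\vee l]$. For $y\notin V_l$ the sum is zero. Thus $\Phi_j$ equals $CX'$, apart from zero columns and the order of the columns.

\textbf{Step 2: untying.}
Let $L'$ be the number of nodes of $\Gamma'$, and put
\[
M=\begin{bmatrix}\Gamma'-[\,I\ \ 0\,]\\ C\end{bmatrix}.
\]
The upper part has rank $L'$, and the columns of $X'$ are a basis of its kernel. Hence $\rank M=L'+\rank CX'$.

By Assumption \ref{as:str}b, $M$ is a replicated matrix. The upper part of $M^\sharp$ is $\Gamma^\sharp-[\,I\ \ 0\,]$, where $\Gamma^\sharp=[G^\sharp\ \ U^\sharp]$ is the matrix of $\N_j$. Lemma \ref{lem:untie}, applied to $G'-I$, shows that $I-G^\sharp$ is invertible. Since $D_{uj}\subseteq\tau'_u$, row $(uj,\lambda)$ of $C^\sharp$ has exactly one nonzero entry, at the signal $u[k]$ with $\bar k=\bar\lambda$. So $C^\sharp$ selects the signals in $\Y$, up to nonzero multipliers, and $\rank M^\sharp=L'+\rho(\Y)$. Lemma \ref{lem:untie} now gives
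\[
\rank\Phi_j=\rho(\Y).
\]
The same argument without the block row of $ij$ shows that deleting the $m_{ij}$ rows $(ij,\lambda)$ from $\Phi_j$ leaves rank $\rho(\Y\setminus\Y_i)$.

\textbf{Step 3: proof of part 1.}
If (\ref{eq:rho}) holds, deleting these $m_{ij}$ rows lowers the rank by $m_{ij}$. Deleting any one of them then lowers the rank.

Conversely, suppose that deleting one of them lowers the rank. Cyclic shifts of the addresses permute the rows, columns and indeterminates of $\Phi_j$, and they act transitively on the rows $(ij,\lambda)$. So deleting any one of these rows lowers the rank. Every left null vector of $\Phi_j$ then vanishes on all of them. Deleting them together leaves the dimension of the left null space unchanged, which gives (\ref{eq:rho}).

At generic $\theta$ all the ranks involved take their generic values. Part 1 and the statement on failure of (\ref{eq:rho}) now follow from Theorem \ref{thm:rank}.

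\textbf{Step 4: proof of part 2.}
It suffices to show that $\rho(\Z)=b(\Z)$ for every $\Z$. An external signal in $\Z$ gives a unit row of the transfer matrix, and it can be taken as a path by itself. Deleting it from the network lowers both numbers by one. So we may assume that $\Z$ consists of nodes.

By Assumption \ref{as:fix} and (\ref{eq:wire}), all fixed modules of $\N_j$ lie in $U^\sharp$, at most one in each column. Multiply each column that contains one by a new indeterminate. This scales columns of the transfer matrix and preserves $\rho(\Z)$. The nonzero modules are now algebraically independent over $\F$, so Proposition \ref{prop:link} applies. \hfill$\Box$

\subsection{Proof of Proposition \ref{prop:flow}}
The argument is the usual averaging of a flow over symmetries; compare \cite{BGHO23,YLDSC25}. Associate with $(v,\sigma)$ the class of signals $v[k]$ of $\N_j$ with $\{f:k_f\ne1\}=\sigma$. Its size is the capacity of $(v,\sigma)$, and empty classes can be discarded. By (\ref{eq:wire}), two classes are joined by a module exactly when the flow graph has the corresponding arc. Each $\Y_u$ is the union of the classes of the sinks of $uj$. Disjoint paths in $\N_j$ therefore project to a feasible flow whose value is their number.

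Conversely, the permutations of the sets $[n_f]$ that fix $1$ give automorphisms of the graph of $\N_j$, and these are transitive on each class. So the modules from one class to another leave all signals of the first class equally often, and enter all signals of the second equally often. Given a feasible flow, spread the flow on each arc evenly over these modules, and spread supplies and demands evenly over the classes. The result is a flow of the same value in $\N_j$, with load at most one on each signal. By the integrality theorem for flows there are at least that many disjoint paths. The argument applies to both sets of sinks. \hfill$\Box$

\subsection{Proof of Corollary \ref{cor:sw}}
Part 1 is Theorem \ref{thm:main} with Proposition \ref{prop:flow}, for $h=1$.

For part 2, work over the field $\K$ generated by $\F$ and the indeterminates of all modes $l=1,2,\dots$. A left null vector of $\Phi_j$ consists of a vector $\delta\in\K^d$ for the common unknown modules and a vector $\delta^l$ for the switching unknown modules of each mode. The columns of mode $l$ involve only $\delta$ and $\delta^l$. Let $K_l$ be the subspace of those $\delta$ for which the equations of mode $l$ have a solution $\delta^l$. Put $W_0=\K^d$ and $W_m=K_1\cap\dots\cap K_m$.

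With $m\ge1$ modes, the pairs $(\delta,\delta^1)$ that extend to a left null vector are the solutions of mode $1$ with $\delta\in W_m$. So generic identifiability of the module of mode $1$ on $ij$ depends on $m$ only through $W_m$. By symmetry the other modes have the same outcome.

Suppose $W_m=W_{m+1}$, so that $W_m\subseteq K_{m+1}$. Interchanging the indeterminates of mode $m+1$ and any mode $l>m$ maps $W_m$ to itself and $K_{m+1}$ to $K_l$. Hence $W_m\subseteq K_l$ for all $l>m$. The chain $W_0\supseteq W_1\supseteq\cdots$ thus decreases strictly until it becomes constant, and it is constant from $m=d$ on.

Finally, let one external signal drive the $d$ inputs of $j$ through switching modules, and let the modules into $j$ be common and unknown. The two maximum flows are $\min(d,m)$ and $\min(d-1,m)$, so $d$ modes are needed. \hfill$\Box$

\end{document}
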